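# Separating Littlestone from VC Dimension in PAC Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample complexity bounds in reinforcement learning usually charge for the log-cardinality of the value class, or for a sequential complexity. A fixed MDP with a fixed initial state contains no adversary, so one may hope to pay only for a VC-type dimension. We show that this is impossible. Suppose that values are weighted maxima of $p$ unknown concepts from an arbitrary class $\mathcal C$. For every $L$ up to the Littlestone dimension of $\mathcal C$, we build two-action MDPs, with $p$ and the horizon polylogarithmic in $L$, in which finding a $1/3$-optimal policy takes $L$ samples, even with resets. In these MDPs, $V^*$ is realizable exactly and $Q^*$ up to any prescribed inverse polynomial in the horizon. When $Q^*$ is also exactly realizable, we prove a superpolynomial lower bound. Hence polynomial sample complexity implies that $\mathcal C$ is online learnable. For thresholds, the linear dependence on the Littlestone dimension is tight.

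## 1 Introduction

Learning theory has two basic measures of capacity. The VC dimension governs learning from independent samples, and the Littlestone dimension governs learning from examples chosen by an adversary [Littlestone, 1988]. They can be far apart: thresholds on $N$ points have VC dimension one and Littlestone dimension about $\log_2 N$.

We study which of the two governs PAC reinforcement learning (RL) with a value class $\mathcal F$. General upper bounds typically involve $\log|\mathcal F|$, uniform covering numbers or online estimation rates [Jin et al., 2021; Foster et al., 2021], all of which also control online learning. This is natural if an adversary picks the initial states, since it can present any sequence of examples. With a fixed initial state, however, the data distribution changes only when the learner changes its policy. VC-type dimensions are known to suffice if the Bellman rank is small [Jiang et al., 2017], or at a cost exponential in the horizon [Kearns et al., 1999].

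To show that they do not suffice in general, one needs hard instances with three properties:

1. The MDP and its initial state are fixed before learning starts.
2. The value class has small pseudo-dimension.
3. A number of samples polynomial in the horizon and $\log|\mathcal F|$ is enough.

The known exponential lower bounds for needle-in-a-haystack and linear classes fail (3). They show that exploration is hard whichever capacity measure is used. This leaves the following question.

> ***Can a single fixed MDP force a learner to pay for the Littlestone dimension?***

**Contributions.** It can, for every concept class $\mathcal C$. We consider values of the form $\max_{j\le p}w_jc_j(x_j)$, where $w$ and $x$ are observed features and $c_1,\dots,c_p\in\mathcal C$ are unknown.

**Theorem 1 (Informal).** *For every $L\le\mathrm{Ldim}(\mathcal C)$, finding a $1/3$-optimal policy from a fixed initial state requires $L$ samples, with $p$ and the horizon polylogarithmic in $L$. For thresholds and $L=\mathrm{Ldim}(\mathcal C)$, this is tight up to factors polylogarithmic in $L$.*

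For thresholds on the real line, the lower bound is $2^{\widetilde\Omega(H^{1/3})}$ at horizon $H$, although the pseudo-dimension is polynomial in $H$. Theorem 1 has $V^*$ exactly realizable and allows a small error in $Q^*$, which the matching upper bound tolerates. With no error at all we obtain a quasi-polynomial lower bound (Theorem 7). We do not know whether that one can be made exponential.

The instances are trees of nested *locks*. The key of a lock can be read only by opening the locks below it, so the learner must open exponentially many locks in a prescribed order. That order plays the role of the online adversary. The main difficulty is to nest locks while losing almost none of the value gap, and without letting the features reveal the keys.

**Related works.** Wen and Van Roy [2017] bound the number of suboptimal episodes by the eluder dimension, in deterministic systems with arbitrary initial states. Lower bounds under realizability were proved for general classes by Krishnamurthy et al. [2016], and for linear classes by Weisz et al. [2021] and Wang et al. [2021]. Du et al. [2020] treat misspecified linear classes. Our Corollary 8 parallels the theorem of Alon et al. [2019] that private PAC learning implies finite Littlestone dimension, but the proofs are unrelated.

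Several ingredients of our construction are classical. Recursively guarded secrets appear in recursive Fourier sampling [Bernstein and Vazirani, 1997], and counters embedded in MDPs appear in lower bounds for policy iteration [Fearnley, 2010]. We use polynomial fingerprints [Kushilevitz and Nisan, 1997], and a one-secret-per-query argument familiar from oracle complexity [Woodworth and Srebro, 2016].

*Table 1: Transitions needed for weighted maxima of $p$ thresholds on $N$ points, with two actions and a fixed initial state.*

| Result | Dynamics | Bound |
|---|---|---|
| Trajectory trees [Kearns et al., 1999] | arbitrary | $2^{O(H)}\mathrm{poly}(p/\epsilon)$ |
| Proposition 10 | deterministic | $O(pH^2/\epsilon)$ |
| Proposition 9 | arbitrary | $\widetilde O(p^2H^3/\epsilon^2)\log N$ |
| **Lower bound (Theorem 6)** | stochastic | $\Omega(\log N)$ with $p,H=\mathrm{poly}(\log\log N)$ |

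## 2 Preliminaries

**Episodic MDPs.** An MDP has finitely many states arranged in $H$ layers, a fixed initial state $s_1$, and two actions per state. Rewards lie in $[0,1]$, and so do the optimal values $V^*$ and $Q^*$. An episode that stops early is padded with states of zero reward.

**Littlestone dimension.** A class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ has $\mathrm{Ldim}(\mathcal C)\ge L$ if there are points $x(\beta)$, indexed by binary strings of length less than $L$, such that

$$\forall\beta\in\{0,1\}^L\ \ \exists c\in\mathcal C\ \ \forall i\le L:\qquad c(x(\beta_{<i}))=\beta_i. \tag{1}$$

**Realizability.** For $\mathbf c\in\mathcal C^p$ and a feature $(w,x)\in[0,1]^p\times\mathcal X^p$, let

$$f_{\mathbf c}(w,x)=\max_{j\le p}w_jc_j(x_j).$$

By Sauer's lemma, this class has pseudo-dimension $O(p\log(2p)\,\mathrm{VC}(\mathcal C))$. Each state displays a feature $\phi(s)$, and a feature $\phi(s,a)$ for each action. The MDP is *$(\mathcal C,p,\zeta)$-realizable* if one $\mathbf c$ satisfies, for all $s$ and $a$,

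$$V^*(s)=f_{\mathbf c}(\phi(s)),\qquad |Q^*(s,a)-f_{\mathbf c}(\phi(s,a))|\le\zeta .$$

**Sample complexity.** A *query* names a previously observed state and an action. It returns a sample of the reward and the next state, together with that state's features. This is the local simulator model [Mhammedi et al., 2024]. An online episode is a special sequence of $H$ queries.

Let $\mathsf n(\mathcal C;p,H,\epsilon,\zeta)$ be the least number of queries with which some learner, on every $(\mathcal C,p,\zeta)$-realizable MDP of horizon $H$, returns with probability at least $2/3$ a policy $\pi$ with $V^*(s_1)-V^\pi(s_1)\le\epsilon$.

## 3 Nested locks

**Definition 1 (Lock).** A lock with key $u\in\{0,1\}^K$ is a finite acyclic controlled chain with a start position and two actions per position. It comes with a set $\Lambda$ of Boolean functions of $u$, called *tests*, which includes $[u_1=0]$ and $[u_1=1]$. Its positions, actions and outcome probabilities do not depend on $u$. Each outcome is one of the following:

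- a *move* to another position;
- a *stop* with reward zero;
- a *call* of a test, which leaves the lock;
- a *trial* of a string $\sigma\in\{0,1\}^K$, which *opens* the lock if $\sigma=u$ and otherwise moves to a prescribed position.

The *length* of a lock is the largest number of actions that can be taken in it.

To evaluate a lock on its own, fix $\alpha,\omega\in[0,1]$ and a bit $y$. A call of $\ell$ pays $\max(\alpha,\ell(u))$, and opening pays $\max(y,\omega)$.

The bits $y$ and $\ell(u)$, for $\ell\in\Lambda$, are called *atoms*. A function of $(y,u)$ has *degree $i$* if it equals $\max_\chi w_\chi\,\chi(y,u)$, where $\chi$ ranges over conjunctions of at most $i$ atoms and the $w_\chi\in[0,1]$ are constants. The empty conjunction equals one.

**Definition 2 (Regularity).** A lock is *$\zeta$-regular at $(\alpha,\omega)$ with residual $\nu$* if:

- **(R1)** the optimal value of the start position is $\max(y,\nu)$ for all $(y,u)$;
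- **(R2)** the optimal value of each position equals a function of degree two, and that of each action is within $\zeta$ of such a function, for all $(y,u)$ under which the position is reachable.

### 3.1 Composing locks

Fix $k\ge1$ and $B\ge2$. The *nodes* are the words over $[B]$ of length at most $k$. Each node $v$ has an independent uniform key $u^v$. A nonempty node has *type* $(d,b)$ if its length is $d$ and its last letter is $b$. It holds a copy of a lock $\mathsf L_{d,b}$ with key $u^v$. All locks share $K$ and $\Lambda$, and there are $M=B+\dots+B^k$ of them.

> **Construction 1.**
> 1. The two initial actions call $[u_1=0]$ and $[u_1=1]$ at the root $\varnothing$.
> 2. A call of $\ell$ at a node $v$ of length $k$ ends the episode with reward $\ell(u^v)$.
> 3. A call of $\ell$ at a shorter node $v$ enters lock $v1$, *carrying* $\ell$.
> 4. Opening lock $vb$ with $b<B$ enters lock $v(b+1)$, still carrying $\ell$. Opening lock $vB$ ends the episode with reward $\ell(u^v)$.
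> 5. A call made inside lock $vb$ is a call at node $vb$. The previously carried test is dropped.

A state is the history of actions and outcomes, so the MDP is a tree. If the locks have length at most $h$, the horizon is at most $1+kBh$.

We call the locks *compatible* if each $\mathsf L_{d,b}$ is $\zeta$-regular at $(\nu_{d+1,1},\nu_{d,b+1})$ with residual $\nu_{d,b}$, where $\nu_{k+1,1}=\nu_{d,B+1}=0$. A node $v'$ is *left of* $v$ if neither is a prefix of the other and $v'$ is lexicographically smaller.

**Lemma 2 (Values and features).** *Suppose that the locks are compatible and $\mathrm{Ldim}(\mathcal C)\ge B^{k-1}$. The initial action that calls the true test has value $1$, and the other has value $\nu_{1,1}$. Moreover, there are features that make the MDP $(\mathcal C,p,\zeta)$-realizable with $p=kB(2|\Lambda|+1)^2$. The features at a state in lock $v$ depend only on that state and on the keys of nodes left of $v$. Those at $s_1$ depend on no key.*

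This is the only place where the Littlestone dimension is used. By (1), one concept can store a long sequence of bits so that the point encoding a bit depends only on the earlier bits.

### 3.2 The trie lock

The next lock increases the residual by an arbitrarily small amount. The agent grows a set of candidate prefixes of $u$, and each extension risks a call that checks its fingerprint. A correct extension is always available, so the value is one if $y=1$. If $y=0$, there are only $K$ correct extensions to use, and the value stays small.

Fix $\lambda\in[0,1]$ and $\delta,\zeta\in(0,1)$ such that $\lambda+2\delta\le1$ and $m=K/\delta$ is an integer below $2^K$. Let $q$ be the least prime above $2mK/\min(\delta,\zeta)$. For a binary string $\sigma$, put $P_\sigma(\xi)=\sum_j\sigma_j\xi^{j-1}$ over $\mathbb F_q$. The tests are

$$\ell_{i,\xi,z}(u)=[P_{u_{\le i}}(\xi)=z],\qquad i\in[K],\quad \xi,z\in\mathbb F_q .$$

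Let $Z\subseteq\{0,1\}^{\le K}$ be nonempty and closed under prefixes. Its *frontier* $\partial Z$ consists of the strings of length at most $K$ that lie outside $Z$ and whose parent lies in $Z$. Let $\Gamma(Z)$ be the set of triples $(i,\xi,z)$ such that $P_\sigma(\xi)\ne z$ for every $\sigma\in Z$ of length $i$. For $n,\rho\ge1$, put

$$W(n,\rho)=\min\{1,\ \lambda+\delta+\rho/n\}.$$

> **Construction 2.** Start at $(m,Z)$, where $Z$ contains only the empty string. At $(n,Z)$, choose one of:
> - **Quit** with $(i,\xi,z)\in\Gamma(Z)$. Call $\ell_{i,\xi,z}$ with probability $W(n,K-i+1)$, and otherwise stop.
> - **Draw.** Move to $(n,Z,\xi)$, with $\xi$ uniform in $\mathbb F_q$.
>
> At $(n,Z,\xi)$, choose $\sigma\in\partial Z$. With probability $1/n$, call $\ell_{|\sigma|,\xi,P_\sigma(\xi)}$. Otherwise move to $(n-1,Z\cup\{\sigma\})$, through a trial of $\sigma$ if $|\sigma|=K$.

Choices among Quit triples, and among frontier strings, are implemented by balanced trees of binary decisions. The lock therefore has length $O(m\log q)$.

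**Lemma 3.** *If $\alpha,\omega\le\lambda$, the trie lock is $\zeta$-regular at $(\alpha,\omega)$ with residual $\lambda+2\delta$.*

The features can be blind to $u$ because progress towards $u$ *lowers* the value. The event $u_{\le i}\notin Z$ is a disjunction of tests, so a weighted maximum can express it.

### 3.3 The spelling lock

A simpler lock has no approximation error, but shrinks the value gap by a factor of about $K$. Its $2K$ tests are $[u_i=0]$ and $[u_i=1]$.

> **Construction 3.** Fix an integer $R\ge2$. Start at $(RK,\text{empty string})$. At $(n,\sigma)$, choose a bit $a$. With probability $1/n$, call $[u_{|\sigma|+1}=a]$. Otherwise move to $(n-1,\sigma a)$ if $|\sigma a|<K$. If $|\sigma a|=K$, make a trial of $\sigma a$, moving to $(n-1,\text{empty string})$ on failure.

**Lemma 4.** *The spelling lock is $0$-regular at every $(\alpha,\omega)$. Its residual satisfies*

$$1-\nu=\Big(1-\frac1R\Big)\min\Big\{\frac{1-\alpha}K,\ 1-\omega\Big\}.$$

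## 4 Sample complexity lower bounds

The last ingredient is that the locks must be opened one after another. Lemmas 2–5 are proved in Appendices A and B.

**Lemma 5 (Query bound).** *In the setting of Lemma 2, suppose that $2^K\ge8M$ and $\epsilon<(1-\nu_{1,1})/2$. A learner that makes fewer than $M$ queries returns an $\epsilon$-optimal policy with probability at most $5/8$, on average over the keys.*

Since $5/8<2/3$, such a learner fails the PAC requirement for some fixed choice of keys.

**Theorem 6 (Main result).** *Let $L$ be an integer with $1\le L\le\mathrm{Ldim}(\mathcal C)$. Let $k=\lfloor\log_2L\rfloor+1$ and $\zeta\in(0,1)$. There are $p=\mathrm{poly}(k/\zeta)$ and $H=O(k^3\log(2k/\zeta))$ such that*

$$\mathsf n(\mathcal C;p,H,1/3,\zeta)\ge L .$$

*Proof.* Take $B=2$, $K=2k+8$ and $\delta=1/(16k)$. Then $m=16kK<2^K$. Also $B^{k-1}\le L\le M$ and $8M\le2^K$, since $M=2^{k+1}-2$.

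For $d\in[k]$ and $b\in\{1,2\}$, put

$$\nu_{d,b}=2\delta\,(2(k-d)+3-b),$$

and let $\mathsf L_{d,b}$ be the trie lock with $\lambda=\nu_{d,b}-2\delta$. Both $\nu_{d+1,1}$ and $\nu_{d,b+1}$ are at most $\lambda$. The locks are thus compatible by Lemma 3, and $\nu_{1,1}=1/4$.

We have $q=O(k^4/\zeta)$ and $|\Lambda|\le Kq^2$, which gives the stated $p$ and $H$. Lemmas 2 and 5 finish the proof, as $1/3<3/8$. ∎

**Theorem 7 (Exact realizability).** *Let $k\ge1$ and $B\ge2$ satisfy $B^{k-1}\le\mathrm{Ldim}(\mathcal C)$, and put $K=\lceil k\log_2B\rceil+4$. Then $\mathsf n(\mathcal C;p,H,\epsilon,0)\ge B^k$ for*

$$p=kB(4K+1)^2,\qquad H=1+2kB^2K,\qquad\epsilon=\tfrac13(2K)^{-k}.$$

*Proof.* Use spelling locks with $R=2B$. Lemma 4 and Bernoulli's inequality give

$$1-\nu_{d,1}=\Big(1-\frac1{2B}\Big)^B\,\frac{1-\nu_{d+1,1}}K\ge\frac{1-\nu_{d+1,1}}{2K}.$$

Hence $1-\nu_{1,1}\ge(2K)^{-k}$. Since $B^k\le M\le2B^k$, Lemmas 2 and 5 apply. ∎

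**Corollary 8.** *If $\mathsf n(\mathcal C;p,H,\epsilon,0)$ is bounded by a polynomial in $p$, $H$ and $1/\epsilon$, then $\mathcal C$ has finite Littlestone dimension.*

*Proof.* Otherwise, apply Theorem 7 with $k=\lfloor\log B/(4\log\log B)\rfloor$. For large $B$, each of $p$, $H$ and $1/\epsilon$ is at most $B^3$, while $\mathsf n\ge B^{\Omega(\log B/\log\log B)}$. ∎

## 5 Illustration on thresholds

Let $\mathcal C_N$ consist of the concepts $[x\le\theta]$ on $[N]$, for $\theta\in\{0,\dots,N\}$. Its Littlestone dimension is $L=\lfloor\log_2(N+1)\rfloor$. The associated value class has pseudo-dimension $O(p\log 2p)$ for every $N$. Two upper bounds, proved in Appendix C, identify the source of the hardness.

**Proposition 9.** *If $\zeta\le\epsilon/(27H)$, then*

$$O\big(p^2H^2\epsilon^{-2}\log(2H/\epsilon)\log(N+1)\big)$$

*online episodes suffice to find an $\epsilon$-optimal policy, with probability $2/3$, in every $(\mathcal C_N,p,\zeta)$-realizable MDP.*

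In Theorem 6, take $\zeta=c/k^4$ for a small constant $c$, so that $\zeta\le1/(81H)$. Both results then apply to the same problem, with $p,H=\mathrm{polylog}\,L$, and

$$L\ \le\ \mathsf n(\mathcal C_N;p,H,1/3,\zeta)\ \le\ L\cdot\mathrm{polylog}\,L .$$

This establishes properties (1)–(3). In particular, the factor $\log(N+1)$ in Proposition 9 cannot be replaced by any polynomial in the pseudo-dimension and the horizon.

Randomness in the transitions is essential to the construction.

**Proposition 10.** *If transitions and rewards are deterministic and $\zeta=0$, then $O(pH^2/\epsilon)$ queries suffice, for every $N$.*

# Appendix

## A Analysis of the composition

### A.1 Proof of Lemma 2, values and features

**(STEP 1) Values.** Consider lock $vb$, of type $(d,b)$, carrying $\ell$. We claim that its optimal values are the stand-alone values for

$$y=\ell(u^v),\qquad u=u^{vb},\qquad\alpha=\nu_{d+1,1},\qquad\omega=\nu_{d,b+1}.$$

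Use downward induction on $d$, and then on $b$.

A call of $\ell'$ either ends with reward $\ell'(u)$ or enters lock $vb1$ carrying $\ell'$. By induction and (R1), it is worth $\max(\alpha,\ell'(u))$ in both cases. Opening either ends with reward $y$ or enters lock $v(b+1)$ carrying $\ell$, so it is worth $\max(y,\omega)$. This proves the claim.

In particular, the initial action calling $\ell$ has value $\max(\ell(u^\varnothing),\nu_{1,1})$.

**(STEP 2) Concepts.** Introduce a coordinate $j=(d,b,\chi)$ for each type $(d,b)$ and each conjunction $\chi$ of at most two tests. Each test in $\chi$ is applied either to a node's own key or to its parent's key. There are at most $kB(2|\Lambda|+1)^2$ coordinates.

Fix such a $j$. List the $B^{d-1}$ nodes of type $(d,b)$ in lexicographic order, and let $\beta^j_i$ be the value of $\chi$ at the $i$-th node. By (1), there is $c_j\in\mathcal C$ with $c_j(x(\beta^j_{<i}))=\beta^j_i$ for every $i$.

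**(STEP 3) Features.** Consider a state or action in the lock at the $i$-th node $v$ of type $(d,b)$. For $j=(d,b,\chi)$, set $x_j=x(\beta^j_{<i})$. Let $w_j$ be the weight of $\chi$ given by (R2), reading the atom $y$ as the carried test applied to the parent's key. All remaining weights are zero, and all remaining points are $x(\text{empty string})$.

The weights depend only on the state and action. By Step 1 and (R2), these features satisfy the realizability conditions. The values at $s_1$ are represented in the same way, using the points of node $1$, which depend on no key.

The points displayed at $v$ depend on the keys of earlier nodes $v'$ of the same type, and on the keys of their parents. Such a $v'$ has the same last letter as $v$, so its parent differs from the parent of $v$. Thus $v'$ and its parent are both left of $v$. ∎

### A.2 Proof of Lemma 5, query bound

List the nodes in post-order as $v_1,\dots,v_{M+1}$, so that $v_{M+1}=\varnothing$. The predecessors of a node are its proper descendants and the nodes to its left. Fix the coins of the learner and of the simulator. These are independent of the keys.

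Define a *censored* simulator. It behaves like the true one, except that at query $t$ any trial in a lock $v_i$ with $i>t$ is declared a failure. After $t$ censored queries, every opened lock has index at most $t$.

**(STEP 1)** We claim that the transcript of the first $t$ censored queries is a function of $u^{v_1},\dots,u^{v_{t+1}}$. Proceed by induction on $t$. The claim holds for $t=0$ by Lemma 2. The answer to query $t$ can depend on the keys in three ways.

*Trials.* An uncensored trial involves a key of index at most $t$.

*Features.* The features in lock $v$ involve only nodes left of $v$. If there are any, write $v=v'b1\cdots1$ with $b>1$. The last node left of $v$ in post-order is $v'(b-1)$. Every history entering $v$ has opened this lock, so all nodes left of $v$ have index at most $t$.

*Rewards.* Suppose that the answer contains a reward $\ell(u^v)$. If $|v|<k$, then lock $vB$ has just been opened, and it immediately precedes $v$ in post-order. If $|v|=k$, then lock $v$ has been entered, and all its predecessors are to its left. In both cases, $v$ has index at most $t+1$.

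**(STEP 2)** By Step 1, query $t$ and any string that it tries are functions of the first $t$ keys. A censored trial at query $t$ concerns an independent key, so it is correct with probability $2^{-K}$. The true and censored runs therefore agree for $M-1$ queries, except with probability at most $M2^{-K}\le1/8$.

**(STEP 3)** After at most $M-1$ censored queries, the output is independent of $u^\varnothing$. Since $\epsilon<(1-\nu_{1,1})/2$, an $\epsilon$-optimal policy puts probability greater than $1/2$ on the correct initial action. In the censored run this happens with probability at most $1/2$. In the true run it happens with probability at most $5/8$. ∎

## B Analysis of the locks

We use two closure properties. First, a maximum of functions of degree $i$ has degree $i$. Second, a convex combination of two functions of degree one has degree two, because

$$\beta\max_\chi w_\chi\chi+(1-\beta)\max_{\chi'}w'_{\chi'}\chi'=\max_{\chi,\chi'}\big(\beta w_\chi+(1-\beta)w'_{\chi'}\big)\chi\chi'. \tag{2}$$

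Each maximum here includes the empty conjunction, possibly with weight zero.

### B.1 Proof of Lemma 3, the trie lock

At a reachable position, $u\notin Z$ and $|Z|\le m<2^K$. Neither subtree of the root is contained in $Z$, so $2\le|\partial Z|\le|Z|+1\le2m$. Exactly one frontier string is a prefix of $u$. Let $\rho\ge1$ be the number of prefixes of $u$ outside $Z$.

**(STEP 1) Fingerprints.** Two distinct strings of the same length have equal fingerprints at fewer than $K$ points $\xi$. This has two consequences.

First, for every nondecreasing $\psi:[K]\to[0,1]$,

$$\psi(\rho)=\max_{(i,\xi,z)\in\Gamma(Z)}\psi(K-i+1)\,\ell_{i,\xi,z}(u). \tag{3}$$

Indeed, a true test from $\Gamma(Z)$ implies $u_{\le i}\notin Z$, that is, $K-i+1\le\rho$. Conversely, take $i=K-\rho+1$. Since $q>mK$, some $\xi$ separates $u_{\le i}$ from all strings of length $i$ in $Z$, which gives a true test from $\Gamma(Z)$.

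Second, call $\xi$ *bad* if some frontier string that is not a prefix of $u$ has a true test at $\xi$. A union bound gives

$$\mathbf P(\xi\text{ is bad})\le 2mK/q\le\min(\delta,\zeta). \tag{4}$$

**(STEP 2) The case $y=1$.** Always draw, and then choose the frontier string that is a prefix of $u$. This ends with a true call or with the lock opening. Hence all positions $(n,Z)$ and all Draw actions have value one.

**(STEP 3) The case $y=0$.** We prove by induction on $n$ that $(n,Z)$ has value $W(n,\rho)$.

A Quit action has value $W(n,K-i+1)\max(\alpha,\ell_{i,\xi,z}(u))$. By (3), and since $\alpha\le\lambda\le W(n,\rho)$, the best Quit action has value exactly $W(n,\rho)$. It remains to show that Draw is no better.

For $n=1$, both have value one, and we put $\Phi(1,\rho)=1$. For $n\ge2$, adopt the convention $W(\cdot,0)=\omega$. If $\xi$ is not bad, the induction hypothesis shows that $(n,Z,\xi)$ has value

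$$\Phi(n,\rho)=\max\Big\{\frac1n+\frac{n-1}nW(n-1,\rho-1),\ \ \frac\alpha n+\frac{n-1}nW(n-1,\rho)\Big\}.$$

The two terms correspond to choosing the prefix of $u$ and choosing any other frontier string.

We have $W(n-1,\rho')\le\lambda+\delta+\rho'/(n-1)$ for all $\rho'\ge0$. Substituting this bound into each term yields

$$\Phi(n,\rho)\le\lambda+\delta+\frac{\rho-\delta}n .$$

If $\xi$ is bad, the value of $(n,Z,\xi)$ lies between $\Phi(n,\rho)$ and $\Phi(n,\rho)+1/n$. By (4),

$$\Phi(n,\rho)\le Q^*((n,Z),\mathrm{Draw})\le\Phi(n,\rho)+\frac{\min(\delta,\zeta)}n. \tag{5}$$

Thus Draw is worth at most $\lambda+\delta+\rho/n$, and also at most one. This completes the induction.

The start position has value $W(m,K)=\lambda+2\delta$. Together with Step 2, this proves (R1).

**(STEP 4) Degrees.** We check (R2) for each kind of position and action.

- The position $(n,Z)$ has value $\max(y,W(n,\rho))$. This has degree one by (3).
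- A Quit action has degree one, by the formula in Step 3, which does not involve $y$.
- Draw is within $\zeta$ of $\max(y,\Phi(n,\rho))$, by Step 2 and (5). Since $\omega\le\lambda$, the function $\Phi(n,\cdot)$ is nondecreasing, so (3) applies.

Now consider choosing $\sigma$ at $(n,Z,\xi)$. Its value is

$$\tfrac1n\max\big(\alpha,\ell_{|\sigma|,\xi,P_\sigma(\xi)}(u)\big)+\tfrac{n-1}n\,G,$$

where, for $n\ge2$,

$$G=\max\Big\{y,\ \omega,\ \max_{(i,\xi',z)\in\Gamma(Z\cup\{\sigma\})}W(n-1,K-i+1)\,\ell_{i,\xi',z}(u)\Big\}.$$

If $\sigma\ne u$, this formula follows from (3) and $\omega\le\lambda$. If $\sigma=u$, every test in the inner maximum is false, and $G$ is the payoff for opening. So $G$ has degree one, and the action has degree two by (2).

Finally, the positions $(n,Z,\xi)$ and the internal nodes of the binary decision trees take maxima of exactly represented values. They too have degree two. ∎

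### B.2 Proof of Lemma 4, the spelling lock

If $y=1$, always choosing $a=u_{|\sigma|+1}$ earns one from every position.

Let $y=0$, and define the *deficit* of a position $(n,\sigma)$ as $n(1-V^*(n,\sigma))$. In terms of deficits, Bellman's equation describes a shortest path problem. A correct bit costs zero and a wrong bit costs $1-\alpha$. Opening the lock with $n'$ steps left costs $n'(1-\omega)$.

Let $E_r$ be the deficit at $(rK,\text{empty string})$, with $E_0=0$. Consider a position with $r$ complete rounds of $K$ steps left after the current round.

If $\sigma$ already contains a wrong bit, the deficit is $E_r$. Otherwise the agent either makes one mistake in this round or opens the lock, so the deficit is

$$E_{r+1}=\min\{1-\alpha+E_r,\ rK(1-\omega)\}.$$

By induction, $E_{r+1}=r\min\{1-\alpha,K(1-\omega)\}$. The start position therefore has $1-\nu=E_R/(RK)$, which is the stated formula.

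Since $E_r\le E_{r+1}$, for either value of $y$ we have

$$V^*(n,\sigma)=\max\Big\{y,\ 1-\frac{E_{r+1}}n,\ \max_{i\le|\sigma|}\Big(1-\frac{E_r}n\Big)[u_i\ne\sigma_i]\Big\}.$$

Likewise, since $E_r\le rK(1-\omega)$, a trial of $\sigma$ with $rK>0$ steps left is worth

$$\max\Big\{y,\ \omega,\ \max_{i\le K}\Big(1-\frac{E_r}{rK}\Big)[u_i\ne\sigma_i]\Big\}.$$

Both expressions have degree one. Every action value is a convex combination of one of them with the payoff of a call, so it has degree two by (2). ∎

## C Upper bounds for thresholds

### C.1 Proof of Proposition 9

We run exponential weights on Bellman residuals. The optimistic term in the loss follows Zhang [2022], and the change of measure on the residuals is as in Liu et al. [2026]. The algorithm is not computationally efficient.

Index the value class by $\theta\in\Theta=\{0,\dots,N\}^p$, and let $\theta^*$ be the true parameter. Write $f_\theta(s,a)$ for $f_\theta(\phi(s,a))$. Put $F_\theta(s)=\max_af_\theta(s,a)$, with $F_\theta(s_{H+1})=0$. Both functions are nondecreasing in $\theta$.

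Fix $\tau\in(0,1)$, set $\eta=\tau/(4pH)$, and start with $\mu$ uniform on $\Theta$. In each episode, do the following.

1. Draw $U$ uniformly from $(0,1)$, and put $\kappa=U/(pH)$.
2. Start from a copy of $\mu$. For $h=H,\dots,1$ and $j=1,\dots,p$, remove the mass $\kappa$ with the largest values of $\theta_j$, splitting atoms if necessary. Call the removed measure $\mu_{h,j}$, and let $\vartheta_{h,j}$ be the least $\theta_j$ on its support.
3. At step $h$, play an action $a_h$ that is greedy for $f_{\vartheta_h}$. Let $j_h$ be a coordinate attaining the maximum in $f_{\vartheta_h}(s_h,a_h)$. Put $q_h=\mu_{h,j_h}/\kappa$.
4. Multiply $\mu(\theta)$ by $e^{-\eta g(\theta)}$ and normalize, where

$$g(\theta)=-F_\theta(s_1)+[U\ge\tau]\sum_{h=1}^H\frac{q_h(\theta)}{\mu(\theta)}\big(f_\theta(s_h,a_h)-r_h-F_\theta(s_{h+1})-2\zeta\big).$$

In Steps 1–3, expectations are conditional on the previous episodes, and $\mu(g)$ denotes the mean of $g$ under $\mu$.

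**(STEP 1) The learner's loss.** On the support of $q_h$ we have $\theta_{j_h}\ge\vartheta_{h,j_h}$, and also $\theta\le\vartheta_{h+1}$ if $h<H$. Hence, on this support,

$$f_\theta(s_h,a_h)-F_\theta(s_{h+1})\ge F_{\vartheta_h}(s_h)-F_{\vartheta_{h+1}}(s_{h+1}).$$

The mass $1-U$ that is never removed satisfies $\theta\le\vartheta_1$. So $F_{\vartheta_1}(s_1)>z$ whenever $U<\mu(F_\theta(s_1)>z)$. Integrating over $z$ gives $\mathbf E F_{\vartheta_1}(s_1)\ge\mu(F_\cdot(s_1))$.

Telescoping over $h$, and using $F_{\vartheta_1}(s_1)-\sum_hr_h\le1$ on the event $U<\tau$, we obtain

$$\mathbf E\,\mu(g)\ge-\mathbf E\sum\nolimits_hr_h-\tau-2H\zeta.$$

**(STEP 2) The comparator's loss.** The measure $q_h$ is determined before transition $h$ is sampled, and the Bellman residual of $\theta^*$ has conditional mean at most $2\zeta$. Therefore $\mathbf E\,g(\theta^*)\le-V^*(s_1)+\zeta$.

**(STEP 3) The second moment.** Put $D=\sum_hq_h/\mu$. Since $\sum_{h,j}\mu_{h,j}\le\mu$, we have $D\le pH/U$. Also $\mu(D)=H$ and $|g|\le1+3D[U\ge\tau]$. It follows that

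$$\eta|g|\le1,\qquad\mathbf E\,\mu(g^2)\le7H+9pH^2\log(1/\tau).$$

**(STEP 4) Conclusion.** Because $e^{-z}\le1-z+z^2$ for $|z|\le1$, the updates over $T$ episodes satisfy

$$\sum_t\big(\mu_t(g_t)-g_t(\theta^*)\big)\le\frac{\log|\Theta|}\eta+\eta\sum_t\mu_t(g_t^2).$$

Return the policy of a uniformly chosen episode. By Steps 1–3, its expected suboptimality is at most

$$\frac{4p^2H\log(N+1)}{\tau T}+3\tau H\log\frac e\tau+3H\zeta .$$

Choose $\tau$ so that the middle term equals $\epsilon/9$, and take $T\ge36p^2H\log(N+1)/(\tau\epsilon)$. The sum is then at most $\epsilon/3$. Since $1/\tau=O((H/\epsilon)\log(2H/\epsilon))$, Markov's inequality gives the result. ∎

### C.2 Proof of Proposition 10

Proceed layer by layer. A *candidate* is an observed path together with a next action. Write $R$ for the reward collected along the path, so that $R\le V^*(s_1)\le1$, and write $(w,x)$ for the feature of the action. The first candidates are the two actions at $s_1$.

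Partition $[0,2]$ into $O(H/\epsilon)$ intervals of length at most $\epsilon/H$. For each coordinate $j$ and each interval, keep a candidate with the smallest $x_j$ among those whose $R+w_j$ lies in the interval. Also keep a candidate with the largest $R$. Query these $O(pH/\epsilon)$ candidates. Their extensions by either action are the candidates of the next layer.

Consider a candidate that maximizes $R+Q^*$. If its $Q^*$ is zero, the kept candidate with the largest $R$ is at least as good. Otherwise $Q^*=w_j$ and $x_j\le\theta^*_j$ for some $j$. The candidate kept for that coordinate and interval also has $x_j\le\theta_j^*$, so its value of $R+Q^*$ is smaller by at most $\epsilon/H$.

Extending the kept candidates preserves the maximum of $R+Q^*$, by Bellman's equation. After $H$ layers, the completed path with the largest reward is therefore $\epsilon$-optimal. ∎
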